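# Equal-tailed confidence intervals for maximum unseen probabilities: a sharp cost of 2π/n in regular populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bernoulli product model, the maximum unseen probability is the largest prevalence among the categories absent from a sample of size $n$. Existing confidence bounds control it from above. We ask how closely it can be located from both sides by an interval that is valid for every summable prevalence sequence.

We answer this for *regular* populations, whose small prevalences are evenly spread with a diverging, regularly varying density. Zipf laws and stretched exponentials are examples. We construct an equal-tailed interval with finite-sample coverage. In a regular population, and under a mild condition on one tuning level, it is longer than the interval between the true quantiles by $(2\pi+o_P(1))/n$. About $1.84/n$ of the excess is at the upper end and $4.44/n$ at the lower end. No valid procedure that ignores category labels can improve either constant with probability tending to one. The constants depend neither on the population nor on the confidence level.

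For regular power laws we also find the sharp additive cost, about $1.84/\varepsilon$ sampling units, of certifying sequentially that all categories with prevalence above $\varepsilon$ have been seen.

## 1 Introduction

### 1.1 Background and motivation

Suppose that $n$ sampling units are screened for countably many categories. Category $j$ is present in each unit with probability $p_j$, independently across units and categories, so the counts $N_j\sim\mathrm{Bin}(n,p_j)$ are independent. The sequence $p$ is unknown and belongs to the class $\mathcal F$ of summable sequences in $[0,1]$. Colombi et al. (2026a) study the *maximum unseen probability*

$$M_{\max}=\max\{p_j:N_j=0\},\qquad \max\emptyset=0 .$$

They give an upper confidence bound of size about $(\log n)/n$ and use it to decide when sampling may stop.

The opposite decision also needs evidence. In their cancer genomics application, the size of the upper bound is read as a reason to sequence further. But a large upper bound may only reflect a conservative method. Showing that a common category is still missing requires a *lower* confidence bound. This raises the question studied here: how closely can the data bracket $M_{\max}$, if coverage must hold throughout $\mathcal F$?

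### 1.2 Preview of our contributions

Coverage will hold for all $p\in\mathcal F$. Length will be assessed at regular populations, defined in Section 2.1. There $nM_{\max}-t_n$ has a Gumbel limit, for a centring $t_n\to\infty$ that depends on $p$. The benchmark is the *oracle interval* between two quantiles of the true law of $M_{\max}$, whose length is of order $1/n$.

We show that a distribution-free interval can have length of the same order, and we find the exact constants. Put

$$\kappa_+=\log\frac{2\pi}{1-e^{-2\pi}}=1.8397\ldots,\qquad 
\kappa_-=\log\frac{e^{2\pi}-1}{2\pi}=4.4434\ldots,\qquad \kappa_++\kappa_-=2\pi. \tag{1}$$

Asymptotically, our upper endpoint exceeds the oracle one by $\kappa_+/n$, and our lower endpoint falls short by $\kappa_-/n$ (Theorem 3.1). Among procedures that ignore labels, neither constant can be reduced with probability tending to one (Theorem 3.2). This holds at each fixed regular population. Both statements follow from a sharp result on the expected number of missed categories above a threshold (Theorems 2.1 and 2.2). Section 4 treats stopping rules.

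A heuristic explains the constant. If $N$ is Poisson with mean $\lambda$, then $(1+i\omega)^N$ is unbiased for $e^{i\omega\lambda}$ and has second absolute moment $e^{\omega^2\lambda}$. Suppose that there are $\rho$ values $np_j$ per unit length near $s$. An oscillation of frequency $\omega$ in their density should then be visible when $\rho\gg e^{\omega^2s}$. At the location of $nM_{\max}$ we have $\rho\approx e^s$, so the visible frequencies are those below one. Evenly spread values are therefore indistinguishable from values concentrated near a lattice of spacing just under $2\pi$. The position of that lattice cannot be learned.

### 1.3 Related work

Painsky (2025) introduced upper bounds for unseen probabilities under multinomial sampling, and Colombi et al. (2026a) treated the present model. Their optimality statements concern worst-case populations. Colombi et al. (2026b) obtain sharper, Bayesian upper bounds. All three papers apply Markov's inequality to an $\ell_r$-norm of the unseen probabilities. Proposition 3 shows that, in regular populations, this step alone loses an unbounded multiple of $1/n$. Our distribution-free bound is thus eventually smaller than the closed-form beta-process credible bound of Colombi et al. (2026b), even when the population is drawn from that prior with positive discount. We know of no earlier two-sided result for $M_{\max}$.

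Several of our tools are established. Optimising over populations that fit the observed frequency counts goes back to Efron and Thisted (1976). See also Valiant and Valiant (2011), Ignatiadis and Wager (2022), and the Bernstein-type regions of Ye (2026). Polynomial approximation and moment matching are the usual route to minimax rates for the unseen (Wu and Yang, 2019; Polyanskiy and Wu, 2019). Comparing frequency counts through a normal approximation is an idea of Valiant and Valiant (2011).

The extremal functions that produce (1) are due to Graham and Vaaler (1981), following Beurling and Selberg. Such functions give sharp results in super-resolution (Moitra, 2015) and in number theory (Chirre and Helfgott, 2025). Our contribution is to determine the bandwidth of the sampling experiment and to show that these functions are extremal for it.

## 2 The expected number of missed categories

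For $u\in(0,1]$, the expected number of unseen categories with prevalence above $u$ is

$$B_n(p,u)=\sum_{j:p_j>u}(1-p_j)^n .$$

Independence and the inequalities $y\le-\log(1-y)\le y/(1-y)$ give

$$\exp\Big\{-\frac{B_n(p,u)}{1-(1-u)^n}\Big\}\le \mathbb P_p(M_{\max}\le u)\le \exp\{-B_n(p,u)\}. \tag{2}$$

We therefore study $B_n$ first.

### 2.1 Regular populations

**Definition 1.** A sequence $p\in\mathcal F$ is *regular* with index $\sigma$ if there is a continuous positive function $D$, regularly varying at zero with exponent $-\sigma$, such that $D(v)\to\infty$ and

$$\#\{j: v<p_j\le v+vD(v)^{-2/3}\}\sim D(v)^{1/3}\qquad\text{as }v\to0. \tag{3}$$

Thus $D(v)$ is the number of categories per unit of log-prevalence near $v$. Necessarily $0\le\sigma\le1$. The following populations are regular (see Section A1).

- Zipf laws $p_j=c(j+1)^{-1/\sigma}$ with $0<\sigma<1$. Here $D(v)=\sigma(c/v)^\sigma$.
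- Stretched exponentials $p_j=\exp(-j^b)$ with $0<b<1$. Here $D(v)=b^{-1}(\log(1/v))^{1/b-1}$.
- Almost every draw from a Poisson process on $(0,1)$ with intensity $\gamma v^{-1-\sigma}(1-v)^{c+\sigma-1}$, where $0<\sigma<1$ and $c>-\sigma$. This is the three-parameter beta process of Teh and Görür (2009), and $D(v)=\gamma v^{-\sigma}$.

Limits in this section are taken along pairs $(n,u)$ with

$$u\to0,\qquad \frac{nu}{\log D(u)}\to\theta\in(0,\infty). \tag{4}$$

For $h>0$ we write

$$c_+(h)=\frac{h}{1-e^{-h}},\qquad c_-(h)=\frac{h}{e^h-1}.$$

### 2.2 Data-dependent bounds

Let $\Phi_k=\#\{j:N_j=k\}$, and call $\Phi=(\Phi_1,\dots,\Phi_n)$ the *profile*. Put $\pi_k(v)=\binom nk v^k(1-v)^{n-k}$. For a measure $\mu$ on $(0,1]$, define

$$a_k(\mu)=\int\pi_k\,d\mu,\qquad B_n(\mu,u)=\int_{(u,1]}(1-v)^n\,\mu(dv).$$

We identify $p$ with the counting measure of its positive terms, so that $a_k(p)=\mathbb E_p\Phi_k$. Given $\beta\in(0,1)$, let $\ell_k=\log(2k^2/\beta)$ and

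$$\mathcal C_n=\big\{\mu:\ |\Phi_k-a_k(\mu)|\le\sqrt{2\ell_ka_k(\mu)}+\ell_k\ \text{ for }2\le k\le n\big\}.$$

Our bounds are

$$\underline B_n(u)=\inf_{\mu\in\mathcal C_n}B_n(\mu,u),\qquad \overline B_n(u)=\sup_{\mu\in\mathcal C_n}B_n(\mu,u).$$

If $\mathcal C_n$ is empty, we set them to $0$ and $\infty$. Each constraint confines $a_k(\mu)$ to an interval, so both are values of linear programs in $\mu$. Neither uses $D$.

**Theorem 2.1.** For all $n$, $\beta$ and $p\in\mathcal F$, with probability at least $1-\beta$,

$$\underline B_n(u)\le B_n(p,u)\le\overline B_n(u)\quad\text{for every }u.$$

Suppose also that $p$ is regular, (4) holds, $\beta\to0$ and $\log\log(1/\beta)=o(nu)$. Then, in probability,

$$\frac{\overline B_n(u)}{B_n(p,u)}\to c_+(2\pi\sqrt\theta),\qquad \frac{\underline B_n(u)}{B_n(p,u)}\to c_-(2\pi\sqrt\theta).$$

The ratio of the two endpoints therefore tends to $e^{2\pi\sqrt\theta}$.

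### 2.3 A matching lower bound

Call a procedure *symmetric* if it depends only on the unordered collection of nonzero columns of the incidence matrix, and possibly on independent randomisation. Such a procedure ignores the names of the categories. Given the counts, the columns are independent and uniform over binary vectors with those sums. Hence an event determined by a symmetric procedure has conditional probability $\phi(\Phi)$ given the counts, where $\phi$ does not depend on $p$.

**Theorem 2.2.** Let $p$ be regular and assume (4). Let $T_n$ be symmetric, with $\mathbb P_q(B_n(q,u)\le T_n)\ge1-\alpha$ for all $q\in\mathcal F$. Then

$$\limsup\mathbb P_p\big(T_n\le cB_n(p,u)\big)\le\alpha\qquad\text{for every }c<c_+(2\pi\sqrt\theta).$$

If instead $T_n$ is a symmetric lower bound with the same coverage, then $\limsup\mathbb P_p(T_n\ge cB_n(p,u))\le\alpha$ for every $c>c_-(2\pi\sqrt\theta)$.

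The theorem rests on the following construction. Its last part is needed because $M_{\max}$, unlike $B_n$, is random.

**Proposition 1.** Let $p$ be regular and assume (4). For each $c<c_+(2\pi\sqrt\theta)$ there are populations $q=q_n\in\mathcal F$ with $B_n(q,u)\ge cB_n(p,u)$ eventually. For each $c>c_-(2\pi\sqrt\theta)$ there are populations with $B_n(q,u)\le cB_n(p,u)$ eventually. In both cases they can be chosen so that, uniformly over functions $\phi$ with values in $[0,1]$,

$$\mathbb E_q\phi(\Phi)=\mathbb E_p\phi(\Phi)+o(1). \tag{5}$$

If $B_n(p,u)=O(1)$, then also

$$\mathbb E_q\big[\phi(\Phi)\mathbf 1\{M_{\max}\le u\}\big]=\mathbb E_p\phi(\Phi)\;\mathbb P_q(M_{\max}\le u)+o(1). \tag{6}$$

## 3 The maximum unseen probability

### 3.1 The oracle interval

For regular $p$ and large $n$, let $t_n\in[1,\log n]$ solve

$$D(t_n/n)=t_ne^{t_n}.$$

A solution exists by continuity, since $D(v)=O(1/v)$, and it tends to infinity. If $\sigma>0$, then $t_n\sim\sigma\log n$.

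Write $G(x)=\exp(-e^{-x})$ for the Gumbel distribution function and $x_a=-\log(-\log a)$ for its quantiles. The next result is the analogue of the coupon collector limit of Erdős and Rényi (1961).

**Proposition 2.** Let $p$ be regular and $u=(t_n+x)/n$, with $x$ fixed. Then (4) holds with $\theta=1$, $B_n(p,u)\to e^{-x}$, and $\mathbb P_p(nM_{\max}-t_n\le x)\to G(x)$.

The oracle interval with error $\alpha$ in each tail thus has endpoints $(t_n+x_\alpha+o(1))/n$ and $(t_n+x_{1-\alpha}+o(1))/n$.

### 3.2 A two-sided, data-dependent interval

For $0<\beta<\alpha<1$, invert (2) and define

$$U_n=\inf\Big\{u\in(0,1]:\ \overline B_n(u)\le\{1-(1-u)^n\}\log\frac1{1-\alpha+\beta}\Big\},$$

$$L_n=\sup\Big\{u\in(0,1]:\ \underline B_n(u)\ge\log\frac1{\alpha-\beta}\Big\},$$

with $\inf\emptyset=1$ and $\sup\emptyset=0$.

**Theorem 3.1.** For every $n$ and $p\in\mathcal F$,

$$\mathbb P_p(M_{\max}>U_n)\le\alpha,\qquad\mathbb P_p(M_{\max}<L_n)\le\alpha .$$

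If $p$ is regular, $\beta\to0$ and $\log\log(1/\beta)=o(t_n)$, then in probability

$$nU_n-t_n\to x_{1-\alpha}+\kappa_+,\qquad nL_n-t_n\to x_\alpha-\kappa_- .$$

In particular, $n(U_n-L_n)\to x_{1-\alpha}-x_\alpha+2\pi$.

**Remark 1.** The single choice $\beta=\alpha/(n+1)$ meets the condition for every regular population with $\sigma>0$.

**Remark 2.** The procedure does not use $\Phi_1$. Adding any number of spurious categories that occur once leaves it unchanged.

### 3.3 A matching lower bound

**Theorem 3.2.** Let $U_n'$ and $L_n'$ be symmetric, with $\mathbb P_q(M_{\max}>U'_n)\le\alpha$ and $\mathbb P_q(M_{\max}<L'_n)\le\alpha$ for all $q\in\mathcal F$. For every regular $p$ and every real $x$,

$$\limsup_n\mathbb P_p(nU_n'-t_n\le x)\le\frac{\alpha}{1-G(x-\kappa_+)},$$

$$\limsup_n\mathbb P_p(nL_n'-t_n> x)\le\frac{\alpha}{G(x+\kappa_-)} .$$

The first right-hand side is below one whenever $x<x_{1-\alpha}+\kappa_+$. The second is below one whenever $x>x_\alpha-\kappa_-$.

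So neither limit in Theorem 3.1 can be improved with probability tending to one, even by a procedure designed for the particular population $p$.

### 3.4 Illustrations

For the Zipf law of Section 2.1,

$$t_n=\sigma\log(cn)-(1+\sigma)\log\log n-\sigma\log\sigma+o(1).$$

The table gives the rounded limits for a 95% equal-tailed interval. Only $t_n$ changes from one regular population to another.

| Interval | $n\times$ lower end | $n\times$ upper end | $n\times$ length |
|---|---|---|---|
| Oracle | $t_n-1.31$ | $t_n+3.68$ | $4.98$ |
| Distribution-free | $t_n-5.75$ | $t_n+5.52$ | $11.26$ |

Theorem 3.2 also measures the risk of omitting the correction. Suppose that a symmetric upper bound equals the oracle 95% bound up to $o_P(1/n)$ at one regular population. Its worst-case coverage over $\mathcal F$ is then asymptotically at most $0.95^{\exp\kappa_+}\approx0.724$. For a lower bound the figure is $1-0.05^{\exp(-\kappa_-)}\approx0.035$.

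Finally, we compare with $\ell_r$-norm bounds. For a measure $m_n$, put

$$V_n=\inf_{r\ge1}\Big(\frac1\alpha\int v^r\,m_n(dv)\Big)^{1/r}.$$

**Proposition 3.** We have $nV_n-t_n\to\infty$ in each of the following cases.

1. The population $p$ is regular and $m_n=\sum_j(1-p_j)^n\delta_{p_j}$.
2. $m_n(dv)=\gamma v^{-1-\sigma}(1-v)^{n+c+\sigma-1}dv$ with fixed parameters and $0<\sigma<1$, and $t_n$ is defined by $D(v)=\gamma v^{-\sigma}$.

The first case is the best $\ell_r$-norm bound available with exact knowledge of all the expectations. In the second, $V_n$ is at most the beta-process credible bound in Theorem 4 of Colombi et al. (2026b).

## 4 Stopping rules based on $M_{\max}$

Fix $\varepsilon\in(0,1)$ and write $M_{\max}(n)$ for the maximum after $n$ units. A stopping rule is *valid* if, for every $p\in\mathcal F$, the probability of stopping while $M_{\max}>\varepsilon$ is at most $\alpha$. It is symmetric if its decision to have stopped by time $n$ is symmetric for each $n$. The oracle sample size is

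$$n^\circ=\min\{n:\mathbb P_p(M_{\max}(n)\le\varepsilon)\ge1-\alpha\}.$$

Put $\beta=\alpha\varepsilon$, compute $\overline B_n$ at level $\beta/\{n(n+1)\}$, and let

$$\tau=\min\Big\{n:\ \overline B_n(\varepsilon)\le\{1-(1-\varepsilon)^n\}\log\frac1{1-\alpha+\beta}\Big\}.$$

**Theorem 4.1.** The rule $\tau$ is valid. If $p$ is regular with $\sigma>0$, then $\varepsilon(\tau-n^\circ)\to\kappa_+$ in probability as $\varepsilon\to0$. For such $p$, any valid symmetric rules $\tau'=\tau'_\varepsilon$ and any $y<\kappa_+$,

$$\limsup_{\varepsilon\to0}\mathbb P_p\big(\varepsilon(\tau'-n^\circ)\le y\big)\le\frac{\alpha}{1-(1-\alpha)^{\exp(\kappa_+-y)}}<1 .$$

## 5 Discussion

In a regular population, the data locate $M_{\max}$ on the scale of its own fluctuations. Distribution-free validity adds a fixed amount on that scale, most of it at the lower end.

The coverage statements hold in finite samples, but the constants are asymptotic. They emerge as $t_n\to\infty$, which is slow, and we have not studied finite-sample lengths numerically. Geometric and homogeneous populations are not regular, and the length results do not cover them.

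Our optimality statement controls each tail separately. For an interval constrained only by its total error $\alpha$, Theorem 3.2 still applies to both endpoints. If their rescaled versions converge in probability to constants, the limiting length is at least $x_{1-\alpha}-x_\alpha+2\pi$. We do not know the exact minimum in that problem.

# Appendix

In Sections A1–A3, $p$ is regular and (4) holds. We write

$$s=nu,\qquad\rho=D(u)/s,$$

and let $\nu$ be the counting measure of the points $np_j$. Asymptotic inequalities are asserted for large $n$. Implied constants may depend on $p$ and on fixed parameters, but not on $n$ or $k$.

## A1 Preliminaries

Call an interval of the form in (3) a *cell*. By the uniform convergence theorem for regularly varying functions, a cell contains $(1+o(1))\int_{\rm cell}D(w)\,dw/w$ prevalences as $v\to0$. Tiling $(v,2v]$ by cells gives $\#\{j:v<p_j\le2v\}\asymp D(v)$. Summability then forces $D(v)=O(1/v)$ and $\sigma\le1$. Consequently

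$$s\to\infty,\qquad s=O(\log n),\qquad\log\rho\sim s/\theta,\qquad\rho=O(n). \tag{A1}$$

In particular, every power of $s$ is $\rho^{o(1)}$. We also use Potter's bound (Bingham et al., 1987): $D(v)/D(v')\le2\max(v/v',v'/v)^2$ for all small $v,v'$.

**Lemma A1.** Fix $A>1$ and $b>0$.

(a) Uniformly over intervals $I\subset[1/2,As]$ of length at least $b$, we have $\nu(I)\sim\int_ID(\lambda/n)\,d\lambda/\lambda$. The integrand is $\rho^{1+o(1)}$ uniformly on $[1/2,As]$. It is asymptotic to $\rho(\lambda/s)^{-1-\sigma}$ uniformly on $[s/A,As]$.

(b) For all $\lambda>0$, $\nu((\lambda,2\lambda])=O\big(s\rho\max(\lambda/s,s/\lambda)^2\big)$.

(c) $B_n(p,u)\sim\rho e^{-s}$, and the categories with $np_j>3s$ contribute $o(\rho e^{-s})$.

(d) $a_k(p)=O(s^3\rho)$ uniformly for $3\le k\le As$.

*Proof.* The statements about the integrand follow from Potter's bound and uniform convergence. On the $\lambda$ scale, the cells meeting $[1/2,As]$ have length $\rho^{-2/3+o(1)}$. Tiling proves (a).

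Part (b) follows from Potter's bound when $\lambda/n$ is below a small constant. Only finitely many prevalences exceed that constant.

For (c), note that $(1-\lambda/n)^n\le e^{-\lambda}$, with asymptotic equality for $\lambda\le3s$. Use (a) and dominated convergence on $(s,3s]$, and use (b) beyond $3s$.

For (d), we have $\pi_k(\lambda/n)\le\lambda^ke^{-\lambda/2}/k!$. This is at most $\lambda^3$ for $\lambda\le1$. It is at most $4^ke^{-\lambda/4}\le e^{-\lambda/5}$ for $\lambda>s^2$. Use $\pi_k\le1$ in between, and sum (b) over dyadic intervals. ∎

**The examples.** In the first two examples of Section 2.1, $\#\{j:p_j>v\}$ equals $(c/v)^\sigma+O(1)$ and $(\log(1/v))^{1/b}+O(1)$, respectively. This gives (3).

In the third, tile a neighbourhood of zero by intervals of relative length $D^{-3/4}$. Their expected counts grow as a power of $1/v$, and each dyadic range contains polynomially many of them. By Chernoff's bound and Borel–Cantelli, their counts are almost surely asymptotic to their means. A cell consists of a diverging number of these intervals and at most two partial ones, so (3) holds.

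**A window function.** For fixed $\delta\in(0,1/2)$, put $r=\lfloor\delta s\rfloor$ and

$$\chi(z)=\{(z/s)e^{1-z/s}\}^{r}.$$

Then $0\le\chi\le1$ on $[0,\infty)$, and $\chi(s+y)\to1$ locally uniformly in $y$. Moreover,

$$\chi(\lambda)\ge e^{-\delta(\lambda-s)}\quad(\lambda\ge s),\qquad\chi(\lambda)\le e^{-\delta\lambda/3}\quad(\lambda\ge6s). \tag{A2}$$

For complex $w$ with $y=\operatorname{Im}w$, we have $|w|^2-\operatorname{Re}w^2=2y^2$. Hence

$$|e^{\pm w^2}|=e^{\pm(|w|^2-2y^2)},\qquad|\chi(w^2)|\le\chi(|w|^2)\,e^{2\delta y^2}. \tag{A3}$$

## A2 Polynomial majorants and minorants

We use the following result of Graham and Vaaler (1981). Let $E(x)=e^{-x}\mathbf 1\{x>0\}$. For $h>0$ there are real entire functions $F_0^\pm$ of exponential type at most $2\pi/h$ such that, on $\mathbb R$,

$$F_0^-\le E\le F_0^+,\qquad F_0^+(x)-F_0^-(x)=S(x):=\Big(\frac{\sin(\pi x/h)}{\pi x/h}\Big)^2,\qquad\int F_0^\pm=c_\pm(h).$$

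Explicitly,

$$F_0^-(hz)=\frac{\sin^2\pi z}{\pi^2}\sum_{l\ge1}e^{-hl}\Big\{\frac1{(z-l)^2}-\frac h{z-l}+\frac hz\Big\}.$$

We work with the scaled odds $\zeta(v)=nv/(1-v)$. In this section only, $s$ is redefined as $\zeta(u)$. This changes it by $o(1)$, which does not affect Section A1. For $k<n$ and $v<1$,

$$(1-v)^n\zeta(v)^k=n^k\binom nk^{-1}\pi_k(v),\qquad\text{where }n^k\binom nk^{-1}\le2\,k!\ \text{ if }k=O(s). \tag{A4}$$

Categories with prevalence one are omitted from the sums below. They contribute neither to $B_n$ nor to $a_k$ for $k<n$.

**Lemma A2.** Fix $\omega>0$ and $\delta\in(0,1/2)$ with $\omega^2\theta<1-\delta$, and put $h=2\pi/\omega$. There are $\eta>0$, $K=O(s)$ and real polynomials $P^\pm(\zeta)=\sum_{k=3}^Kb_k^\pm\zeta^k$ such that

(i) $P^-(\zeta)\le e^s\mathbf 1\{\zeta>s\}\le P^+(\zeta)$ for all $\zeta\ge0$;

(ii) $k!\,|b_k^\pm|\le\rho^{1/2-\eta}$ for all $k$;

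(iii) $\rho^{-1}\sum_j(1-p_j)^nP^\pm(\zeta(p_j))\to c_\pm(h)\pm2h\delta$.

*Proof.* Put $F^\pm(x)=F_0^\pm(x)\pm\delta\{S(x)+S(x-h/2)\}$. These functions have type at most $\omega$, are $O((1+x^2)^{-1})$ on $\mathbb R$, and have integrals $c_\pm(h)\pm2h\delta$. The two copies of $S$ have interlacing zeros, so for some $c_0>0$,

$$F^-(x)+\frac{c_0}{1+x^2}\le E(x)\le F^+(x)-\frac{c_0}{1+x^2}. \tag{A5}$$

Define

$$g^\pm(w^2)=\chi(w^2)\Big\{F^\pm\big(2\sqrt s(w-\sqrt s)\big)+F^\pm\big(2\sqrt s(-w-\sqrt s)\big)\Big\},\qquad f^\pm(z)=e^zg^\pm(z).$$

The defining expression is even and entire in $w$, so $g^\pm$ and $f^\pm$ are entire.

*Step 1: inequalities on the half-line.* We show that $g^-(\zeta)\le e^{s-\zeta}\mathbf 1\{\zeta>s\}\le g^+(\zeta)$ for $\zeta\ge0$.

Put $x=2\sqrt s(\sqrt\zeta-\sqrt s)$, so that $\zeta-s=x+x^2/(4s)$. The second term in braces has a negative argument. Therefore $g^-\le\chi F^-(x)$ and $g^+\ge\chi F^+(x)$, which settles the case $x\le0$.

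By (A5), there is a fixed $X$ such that $F^-(x)\le0$ and $F^+(x)\ge e^{-x/2}$ for $x>X$. There the claim follows from $x\le\zeta-s$ and (A2). On $0<x\le X$ we have $\chi\to1$ and $e^{s-\zeta}\to e^{-x}$ uniformly, so the margin in (A5) suffices.

*Step 2: Taylor coefficients.* Drop the superscripts. A function of type at most $\omega$ that is bounded on $\mathbb R$ satisfies $|F(z)|\le\|F\|_\infty e^{\omega|\operatorname{Im}z|}$. By (A3),

$$|f(w^2)|\le2\|F\|_\infty\,e^{|w|^2}\chi(|w|^2)\exp\{2\omega\sqrt s\,|y|-2(1-\delta)y^2\}.$$

The last exponent is at most $\omega^2s/\{2(1-\delta)\}$. By (A1) and the condition on $\omega$, there is $\eta>0$ with $|f(z)|\le\rho^{1/2-2\eta}e^{|z|}\chi(|z|)$.

Write $f(z)=\sum_k f_kz^k$. Then $f_k=0$ for $k<r$. Cauchy's estimate on $|z|=k$, together with $k!\le e\sqrt k(k/e)^k$, gives

$$k!\,|f_k|\le e\sqrt k\,\chi(k)\,\rho^{1/2-2\eta}.$$

Treat $k<6s$ and $k\ge6s$ separately, using (A2) in the second range. With $A=\rho e^s$ and $d=e^{-\delta/4}$, we obtain

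$$k!\,|f_k|\le\min\{\rho^{1/2-\eta},\,Ad^k\}\qquad\text{for all }k. \tag{A6}$$

*Step 3: truncation.* Choose $K=\lceil C_0s\rceil$, with $C_0$ so large that $(K+1)Ad^K\le1/\rho$. Put

$$Q(\zeta)=(K+1)A\frac{(d\zeta)^K}{K!},\qquad P^\pm(\zeta)=\sum_{k<K}f_k^\pm\zeta^k\pm Q(\zeta).$$

Property (ii) follows from (A6) and the choice of $K$.

If $d\zeta\le K$, the omitted tail is at most $A\sum_{k\ge K}(d\zeta)^k/k!\le Q(\zeta)$ in modulus, because successive terms have ratio at most $K/(K+1)$. Thus $0\le\pm(P^\pm-f^\pm)\le2Q$ in this range.

If $d\zeta>K$, the terms $(d\zeta)^k/k!$ increase up to $k=K$. The retained sum is then at most $KQ/(K+1)$ in modulus, and $Q/(K+1)\ge A\ge e^s$. Thus $e^s\le\pm P^\pm\le2Q$ in this range. With Step 1, this proves (i).

*Step 4: evaluation at $p$.* Write $\zeta_j=\zeta(p_j)$. By (A4) and Lemma A1(d),

$$\sum_j(1-p_j)^nQ(\zeta_j)\le2a_K(p)/\rho=o(\rho).$$

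So in (iii) we may keep only the terms with $d\zeta_j\le K$, and replace $P$ by $f$. For those terms, $(1-p_j)^ne^{\zeta_j}=1+o(1)$ and $\zeta_j=np_j+o(1)$, uniformly. It remains to show that over these terms $\rho^{-1}\sum g(\zeta_j)\to\int F$ and $\rho^{-1}\sum|g(\zeta_j)|=O(1)$.

On $[s/2,2s]$ we have $|g(\zeta)|=O(\{1+(\zeta-s)^2\}^{-1})$, and $g(s+y)\to F(y)$ locally uniformly. Lemma A1(a) gives both assertions for this range. Outside it,

$$|g(\zeta)|=O(\chi(\zeta))=O\big((5/6)^r\min(\zeta/s,s/\zeta)^3\big).$$

By Lemma A1(b), these terms contribute $O(s\rho(5/6)^r)=o(\rho)$. ∎

## A3 Least favourable populations

Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb Z^n$ and put $\mathbf e_0=0$, so that $\Phi=\sum_j\mathbf e_{N_j}$. The symbol $\|\cdot\|_1$ denotes the sum of the absolute entries of a vector, a matrix or a discrete signed measure.

**Lemma A3.** Let $Y$ and $Y'$ each be a sum of at most $J$ independent vectors with values in $\{\mathbf e_0,\dots,\mathbf e_K\}$. Let $R=R_0+R_1+R_2+R_3$ be a sum of independent $\mathbb Z^n$-valued vectors, independent of $Y$ and $Y'$. Suppose that

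$$\|\mathcal L(R_i+\mathbf e_k)-\mathcal L(R_i)\|_1\le\varsigma\qquad(i=1,2,3;\ k\le K).$$

Then, for an absolute constant $C$,

$$d_{TV}(R+Y,R+Y')\le C\big\{K\varsigma+\varsigma\|\mathbb EY-\mathbb EY'\|_1+\varsigma^2\|\mathrm{Cov}\,Y-\mathrm{Cov}\,Y'\|_1+\varsigma^3K^{3/2}J\big\}.$$

*Proof.* Let $\phi:\mathbb Z^n\to[0,1]$, and put $f_0(z)=\mathbb E\phi(z+R)$ for $z\in\mathbb Z^K$. Every mixed difference of $f_0$ of order $i\le3$ is bounded by $\varsigma^i$, since each difference can be assigned to a separate one of $R_1,R_2,R_3$.

Let $\varphi_l$ be the density of a sum of $l$ independent uniform variables on $(-1/2,1/2)$. Define

$$f(x)=\sum_{z\in\mathbb Z^K}f_0(z)\prod_{k\le K}\varphi_5(x_k-z_k),\qquad x\in\mathbb R^K.$$

We have $\varphi_l'(x)=\varphi_{l-1}(x+1/2)-\varphi_{l-1}(x-1/2)$, and the integer translates of each $\varphi_l$ sum to one. Hence $f$ is $C^3$, and its partial derivatives of order $i\in\{1,2,3\}$ are bounded by $\varsigma^i$. Also $|f-f_0|\le2K\varsigma$ on $\mathbb Z^K$.

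Following Lindeberg, replace the summands of $Y$ one at a time by Gaussian vectors with the same means and covariances. Each covariance has trace at most one, so both centred vectors have $\mathbb E\|\cdot\|_1^3=O(K^{3/2})$. By Taylor's formula, each replacement changes $\mathbb Ef$ by $O(\varsigma^3K^{3/2})$. Do the same for $Y'$.

Finally, interpolate linearly between the means and covariances of the two Gaussian sums. By Gaussian integration by parts, their expectations of $f$ differ by at most

$$\varsigma\|\mathbb EY-\mathbb EY'\|_1+\tfrac12\varsigma^2\|\mathrm{Cov}\,Y-\mathrm{Cov}\,Y'\|_1.\qquad∎$$

### Proof of Proposition 1

Fix $\omega>0$ and $\delta\in(0,1/2)$ with $\omega^2\theta>1+\delta$. Put $h=2\pi/\omega$ and fix $y_0\in(0,h)$. Let $\Psi$ be a Fejér kernel of fixed order. It is a nonnegative, even trigonometric polynomial with mean one. Put

$$\xi=\frac{2\pi\lceil\omega s/\pi\rceil}{\sqrt{s+y_0}}\sim2\omega\sqrt s .$$

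Then $\Psi(\xi\sqrt{s+y})\to\Psi(\omega(y-y_0))$ locally uniformly in $y$. Define a signed measure on $(0,\infty)$ by

$$\Delta(d\lambda)=(1-\delta)\,\rho\,\sqrt{s/\lambda}\;\chi(\lambda)\,\{\Psi(\xi\sqrt\lambda)-1\}\,d\lambda .$$

*Step 1: the perturbation barely changes two moments.* Let $\psi_k(\lambda)=e^{-\lambda}\lambda^k/k!$, and let $\psi$ be a product of $a\in\{1,2\}$ such functions. By (A3), $|\psi(w^2)|\le e^{2ay^2}$. For an integer $l\ge1$,

$$\int_0^\infty\psi(\lambda)\chi(\lambda)\sqrt{s/\lambda}\,\cos(l\xi\sqrt\lambda)\,d\lambda=\sqrt s\int_{\mathbb R}\psi(w^2)\chi(w^2)e^{il\xi w}\,dw .$$

The integrand has Gaussian decay in horizontal strips. Move the contour to $\operatorname{Im}w=y=\xi/\{4(a+\delta)\}$. By (A2) and (A3), the modulus is at most

$$\sqrt s\,e^{2(a+\delta)y^2-\xi y}\int_{\mathbb R}\chi(x^2+y^2)\,dx=O(s)\exp\Big\{-\frac{\xi^2}{8(a+\delta)}\Big\}.$$

By (A1), the right side is at most $\rho^{-\omega^2\theta/\{2(a+\delta)\}+o(1)}$. Now $\Psi-1$ is a finite sum of such cosines, and $\omega^2\theta>1+\delta$. So there is $\eta\in(0,1/12)$ such that, for all $k,k'$,

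$$\Big|\int\psi_k\,d\Delta\Big|\le\rho^{1/2-2\eta},\qquad\Big|\int\psi_k\psi_{k'}\,d\Delta\Big|\le\rho^{3/4}. \tag{A7}$$

*Step 2: construction of $q$.* Choose $C_1\ge6$ so large that $|\Delta|$ gives mass $o(1)$ to the complement of $(s/C_1,C_1s]$. This is possible because that mass is $O\big(s\rho(e/C_1)^r+\rho e^{-\delta C_1s/3}\big)$.

Starting from $\lambda_0=s/C_1$, tile this interval by cells $(\lambda_{i-1},\lambda_i]$ on the $\lambda$ scale, and call their union $W$. Put

$$d_i=\lfloor\Delta((\lambda_0,\lambda_i])\rfloor-\lfloor\Delta((\lambda_0,\lambda_{i-1}])\rfloor .$$

If $d_i>0$, add $d_i$ categories of prevalence $\lambda_i/n$. If $d_i<0$, delete $|d_i|$ categories of $p$ from that cell.

These deletions are possible. The number of categories in the cell diverges and is asymptotic to $\rho\int_{\rm cell}(\lambda/s)^{-1-\sigma}d\lambda$. Also $\Psi\ge0$ and $\sup_W\chi(\lambda)(\lambda/s)^{1/2+\sigma}\to1$. Hence at least a fraction $\delta/2$ of each cell survives.

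Call the resulting population $q\in\mathcal F$, and let $\nu_q$ be the counting measure of the points $nq_j$. Both $p$ and $q$ have at most $J=O(s\rho)$ categories in $W$.

The distribution function of $\nu_q-\nu-\Delta|_W$ is at most one in modulus at the cell endpoints, and is $O(D(u)^{1/3})$ everywhere. Integration by parts gives

$$\Big|\int\psi\,d(\nu_q-\nu)-\int_W\psi\,d\Delta\Big|\le\rho^{1/3+o(1)}\{\|\psi\|_\infty+\mathrm{TV}(\psi)\} \tag{A8}$$

for every $\psi$ with finite total variation $\mathrm{TV}(\psi)$.

*Step 3: the value of $B_n(q,u)$.* Apply (A8) to $(1-\lambda/n)^n\mathbf 1\{s<\lambda\le n\}$, whose supremum and variation are $O(e^{-s})$. Lemma A1(c) and dominated convergence give

$$\frac{B_n(q,u)}{B_n(p,u)}\to\delta+(1-\delta)\int_0^\infty e^{-y}\,\Psi(\omega(y-y_0))\,dy .$$

By periodicity and Fejér's theorem, the integral tends to $he^{-y_0}/(1-e^{-h})$ as the order of $\Psi$ grows. This tends to $c_+(h)$ as $y_0\downarrow0$, and to $c_-(h)$ as $y_0\uparrow h$. We may take $h$ arbitrarily close to $2\pi\sqrt\theta$ and then $\delta$ arbitrarily small. This gives the required inequalities for $B_n(q,u)$.

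*Step 4: categories that smooth the profile.* Choose $K=\lceil C_2s\rceil$, with $C_2$ so large that

$$J\cdot\mathbb P\big(\mathrm{Bin}(n,2C_1s/n)>K\big)\to0. \tag{A9}$$

Let $m=\lceil\rho^{1-\eta}\rceil$. By Lemma A1(a) and Step 2, for each $1\le k\le K$ the interval $(k-1/2,k+1/2]$ contains $\rho^{1+o(1)}$ categories common to $p$ and $q$. Reserve $3m$ of them, and assign $m$ to each of three groups. Let $R_1,R_2,R_3$ be the profiles of the groups. Let $R_0$ be the profile of all unreserved categories outside $W$. These four vectors have the same joint law under $p$ and $q$.

We bound $\varsigma$ by Mineka's coupling device (see Lindvall, 1992). A category reserved for $k$ has each of the counts $k-1$ and $k$ with probability at least $\varpi=c_1/\sqrt K$, for a constant $c_1>0$. Generate its count so that, with probability $2\varpi$, a fair coin chooses between these two values.

Within one group, condition on everything except the outcomes of the coins for $k$. Then $R_i$ is a constant plus $\mathrm{Bin}(H,1/2)(\mathbf e_k-\mathbf e_{k-1})$, where $H\sim\mathrm{Bin}(m,2\varpi)$. The $\ell_1$-distance between $\mathrm{Bin}(H,1/2)$ and its unit shift is twice its largest atom, which is at most $2(H+1)^{-1/2}$. Also $\mathbb E(H+1)^{-1}\le(2\varpi m)^{-1}$. Telescoping $\mathbf e_k=\sum_{l\le k}(\mathbf e_l-\mathbf e_{l-1})$ shows that Lemma A3 applies with

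$$\varsigma=2K(2\varpi m)^{-1/2}=\rho^{-(1-\eta)/2+o(1)} .$$

*Step 5: proof of (5).* Let $Y$ and $Y'$ be the sums of $\mathbf e_{N_j}\mathbf 1\{N_j\le K\}$ over the unreserved categories in $W$, under $p$ and $q$ respectively. By (A9), the two profiles equal $R+Y$ and $R+Y'$ with probability tending to one.

The entries of $\mathbb EY'-\mathbb EY$ are the integrals of $\pi_k(\lambda/n)$ against $\nu_q-\nu$. Those of $\mathrm{Cov}\,Y'-\mathrm{Cov}\,Y$ are the integrals of $\mathbf 1\{k=k'\}\pi_k-\pi_k\pi_{k'}$.

Le Cam's inequality gives $|\pi_k(\lambda/n)-\psi_k(\lambda)|=O(s^2/n)$ on $W$. Replacing $\pi_k$ by $\psi_k$ therefore changes each entry by $O(Js^2/n)=O(s^3)$. The functions $\psi_k$ and $\psi_k\psi_{k'}$ are unimodal and bounded by one. Hence (A7) and (A8) yield

$$\|\mathbb EY-\mathbb EY'\|_1\le\rho^{1/2-2\eta+o(1)},\qquad\|\mathrm{Cov}\,Y-\mathrm{Cov}\,Y'\|_1\le\rho^{3/4+o(1)}. \tag{A10}$$

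Up to factors $\rho^{o(1)}$, the four terms in Lemma A3 are at most

$$\rho^{-(1-\eta)/2},\qquad\rho^{-3\eta/2},\qquad\rho^{-1/4+\eta},\qquad\rho^{-1/2+3\eta/2}.$$

All tend to zero, which proves (5).

*Step 6: proof of (6).* Suppose that $B_n(p,u)=O(1)$, so that $B_n(q,u)=O(1)$ too. Let $\mathcal A$ be the event that every unreserved category of $q$ in $W$ with prevalence above $u$ is seen.

The expected number of unseen reserved categories above $u$ is $O(me^{-s})=o(\rho e^{-s})=o(1)$. By Lemma A1(c), the categories beyond $W$ also contribute $o(1)$. So $\mathcal A$ differs from $\{M_{\max}\le u\}$ by an event of $\mathbb P_q$-probability $o(1)$.

Given $\mathcal A$, the counts remain independent and the law of $R$ is unchanged. The law of each affected count changes by $2(1-q_j)^n$ in $\ell_1$. The mean and covariance of $Y'$ therefore change by $O(B_n(q,u))=O(1)$, and (A10) still holds. The truncation probability of each count at most doubles.

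Step 5 now gives $\mathbb E_q[\phi(\Phi)\mid\mathcal A]=\mathbb E_p\phi(\Phi)+o(1)$, uniformly in $\phi$. Multiplying by $\mathbb P_q(\mathcal A)$ proves (6). ∎

## A4 Proofs for Section 2

**Proof of Theorem 2.1.** Each $\Phi_k$ is a sum of independent Bernoulli variables with total mean $a_k(p)$. Bernstein's inequality gives

$$\mathbb P_p(p\notin\mathcal C_n)\le\sum_{k\ge2}2e^{-\ell_k}<\beta ,$$

which proves the first assertion.

Now let $p$ be regular, and suppose that $p$ and $\mu$ both lie in $\mathcal C_n$. Write $a=a_k(p)$ and $a'=a_k(\mu)$. The two constraints give

$$|a-a'|\le\sqrt{2\ell_ka}+\sqrt{2\ell_ka'}+2\ell_k .$$

Since $\sqrt{2\ell_ka'}\le\sqrt{2\ell_ka}+\ell_k+|a-a'|/2$, it follows that $|a-a'|\le4\sqrt{2\ell_ka}+6\ell_k$. For $3\le k\le K=O(s)$ this is at most $\rho^{1/2+o(1)}$, by Lemma A1(d) and the condition on $\beta$.

Take the polynomials of Lemma A2. By (A4) and property (ii),

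$$\Big|\int(1-v)^nP^\pm(\zeta(v))\,d(\mu-p)(v)\Big|\le2K\rho^{1/2-\eta}\rho^{1/2+o(1)}=o(\rho).$$

Properties (i) and (iii) and Lemma A1(c) now give, uniformly over $\mu\in\mathcal C_n$,

$$c_-(h)-2h\delta-o(1)\le\frac{B_n(\mu,u)}{B_n(p,u)}\le c_+(h)+2h\delta+o(1).$$

Here $h$ may be arbitrarily close to $2\pi\sqrt\theta$ and $\delta$ arbitrarily small. As $\mathbb P_p(p\in\mathcal C_n)\to1$, this proves one direction of each limit.

For the other direction, take $q$ from Proposition 1. The event $\{q\in\mathcal C_n\}$ depends only on $\Phi$ and has $\mathbb P_q$-probability at least $1-\beta$. By (5), its $\mathbb P_p$-probability tends to one. On this event, $\underline B_n(u)\le B_n(q,u)\le\overline B_n(u)$. ∎

**Proof of Theorem 2.2.** Choose $c'$ between $c$ and $c_+(2\pi\sqrt\theta)$, and take $q$ with $B_n(q,u)\ge c'B_n(p,u)$. The event $\{T_n\le cB_n(p,u)\}$ is a coverage failure under $q$, so it has $\mathbb P_q$-probability at most $\alpha$. Symmetry and (5) transfer this bound to $p$, up to $o(1)$. The argument for lower confidence bounds is the same. ∎

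## A5 Proofs for Sections 3 and 4

**Proof of Proposition 2.** Regular variation gives $D(u)\sim t_ne^{t_n}$. Hence $\theta=1$ and $\rho e^{-s}\to e^{-x}$. Apply Lemma A1(c) and (2). ∎

**Proof of Theorem 3.1.** Define the deterministic quantities

$$u^+=\inf\{u>0:\mathbb P_p(M_{\max}\le u)\ge1-\alpha+\beta\},$$

$$u^-=\sup\{u>0:\mathbb P_p(M_{\max}\le u)\le\alpha-\beta\},$$

with $\sup\emptyset=0$. The events $\{M_{\max}>u^+\}$ and $\{M_{\max}<u^-\}$ each have probability at most $\alpha-\beta$. On $\{p\in\mathcal C_n\}$, inequality (2) gives $U_n\ge u^+$ and $L_n\le u^-$. A union bound proves validity.

For regular $p$ and $u=(t_n+x)/n$, Theorem 2.1 and Proposition 2 give

$$\overline B_n(u)\to e^{\kappa_+-x},\qquad\underline B_n(u)\to e^{-\kappa_--x}$$

in probability. The thresholds defining $U_n$ and $L_n$ tend to $e^{-x_{1-\alpha}}$ and $e^{-x_\alpha}$. Both defining conditions are monotone in $u$, so the stated limits follow. ∎

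**Proof of Theorem 3.2.** Let $u=(t_n+x)/n$ and $0<c<e^{\kappa_+}$. Take $q$ from Proposition 1 with $B_n(q,u)\ge cB_n(p,u)$. By symmetry, (5) and (6),

$$\alpha\ge\mathbb P_q(U_n'\le u<M_{\max})=\mathbb P_p(U_n'\le u)\,\mathbb P_q(M_{\max}>u)+o(1).$$

By (2), the last probability is at least $1-\exp(-ce^{-x})-o(1)$. Let $c\uparrow e^{\kappa_+}$.

For the lower endpoint, take $c>e^{-\kappa_-}$ and $q$ with $B_n(q,u)\le cB_n(p,u)$. In the same way,

$$\alpha\ge\mathbb P_q(M_{\max}\le u<L_n')\ge\mathbb P_p(L_n'>u)\exp(-ce^{-x})-o(1).$$

Let $c\downarrow e^{-\kappa_-}$. ∎

**Proof of Proposition 3.** Fix $x$, and put $u=(t_n+x)/n$ and $s=nu$. Under the map $z=s\log(v/u)$, the measure $m_n$ converges vaguely to $e^{-x-z}dz$. This follows from Lemma A1(a) in the first case, and from the explicit density in the second.

Now $(v/u)^r=e^{rz/s}$. This is at least $e^z$ on $z\ge0$ if $r\ge s$, and on $z\le0$ if $r\le s$. Hence, for each $A>0$,

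$$\liminf_n\ \inf_{r\ge1}\int(v/u)^r\,m_n(dv)\ge Ae^{-x}.$$

Taking $A>\alpha e^x$ shows that $V_n\ge u$ eventually. Since $x$ is arbitrary, the result follows. ∎

**Proof of Theorem 4.1.** For $q\in\mathcal F$, let $n^*(q)$ be the first $n$ with $\mathbb P_q(M_{\max}(n)\le\varepsilon)\ge1-\alpha+\beta$. With probability at least $1-\beta$, we have $q\in\mathcal C_n$ for every $n$. On that event, (2) gives $\tau\ge n^*(q)$. Thus

$$\mathbb P_q(\tau<n^*(q))\le\beta. \tag{A11}$$

Since $M_{\max}(n)$ is nonincreasing in $n$, the error probability is at most $\beta+(\alpha-\beta)$. This proves validity.

Let $p$ be regular with $\sigma>0$, and define $w$ by $we^w=D(\varepsilon)$. Then $w\sim\sigma\log(1/\varepsilon)$. If $n\varepsilon=w+x+o(1)$, the pair $(n,\varepsilon)$ satisfies (4) with $\theta=1$, and $B_n(p,\varepsilon)\to e^{-x}$. By (2) and monotonicity, $\varepsilon n^\circ=w+x_{1-\alpha}+o(1)$.

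Fix $y$ and let $n=\lfloor n^\circ+y/\varepsilon\rfloor$. Then

$$B_n(p,\varepsilon)\to e^{-y}\log\frac1{1-\alpha}.$$

The level $\beta/\{n(n+1)\}$ satisfies the condition of Theorem 2.1, because its iterated logarithm is $O(\log\log(1/\varepsilon))=o(w)$. If $y>\kappa_+$, that theorem gives $\mathbb P_p(\tau\le n)\to1$.

If $y<\kappa_+$, take $c\in(e^y,e^{\kappa_+})$ and the corresponding $q$ from Proposition 1. By (2), $n<n^*(q)$ eventually. Then (A11), symmetry and (5) give $\mathbb P_p(\tau\le n)\to0$. Hence $\varepsilon(\tau-n^\circ)\to\kappa_+$ in probability.

For a valid symmetric rule $\tau'$, the event $\{\tau'\le n,\ M_{\max}(n)>\varepsilon\}$ implies an error. With the same $q$, relations (2), (5) and (6) give

$$\alpha\ge\mathbb P_p(\tau'\le n)\big\{1-(1-\alpha)^{ce^{-y}}\big\}-o(1).$$

Letting $c\uparrow e^{\kappa_+}$ completes the proof. ∎
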